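\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{ques}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{How many simple binary decisions\\ match the Bayes classifier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\large\textbf{Abstract}\end{center}
A noisy sample from one of $K$ Gaussian classes is shown to $N$ agents, and each agent reports the side of a hyperplane on which it lies. We determine how many agents are needed to come within $\varepsilon$ of the error of the Bayes classifier, which sees the sample itself. At any fixed signal to noise ratio, in the worst case over the dimension, the answer is $\Theta((\log K)^{5/4})$. For random hyperplanes we find the exact constant, the limiting error curve, and a simple decoder that attains it. No choice of hyperplanes, even with full knowledge of the class centers, saves more than a factor of $3.78$. In contrast, Hamming decoding, pseudo-likelihood decoding and other additive voting rules need order $(\log K)^{3/2}$ random hyperplanes.

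\section{Introduction}

Papageorgiou, Nomula, Ganesh, Jaggi and Parag~\cite{source} ask whether many simple classifiers can together be as accurate as one sophisticated classifier. In their model the $K$ class centers are independent Gaussian points in $\R^d$, the observation is a center plus Gaussian noise, and the simple classifiers are $N$ random hyperplanes. They show that $O(\log K)$ hyperplanes give a small error when $d$ is large. They also introduce a pseudo-likelihood (pseudo-ML) decoder, prove that it is asymptotically as good as maximum likelihood (ML) when $d\gg N^2$, and observe that it does well in much lower dimensions.

Those theorems concern dimensions in which a centralized classifier makes essentially no errors. Its error is bounded away from both $0$ and $1$ only when $d$ is close to a particular multiple of $\log K$. There the hyperplanes must outnumber the dimensions, the bits are strongly dependent, and the comparison with orthogonal hyperplanes used in~\cite{source} is unavailable. We analyze this regime, and thereby answer the question uniformly in $d$.

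\smallskip
\textbf{Output codes.} Combining binary classifiers through a code goes back to~\cite{dietterich,allwein}. Daniely, Sabato and Shalev-Shwartz~\cite{daniely} used uniform convergence to show that halfspaces cannot implement short, randomly assigned codes in low dimension. We use uniform convergence for a similar purpose. Kumoi et al.~\cite{kumoi} study the excess error of output codes over the Bayes rule when the base classifiers return noisy posterior probabilities. Noiseless separation of random points by optimal hyperplanes is studied in~\cite{harpeled}.

\smallskip
\textbf{Communication through a quantizer.} The centers form a Gaussian codebook, so the centralized error is described by channel dispersion~\cite{ppv,scarlett}. The agents act as a relay that does not know the codebook, as in~\cite{sanderovich}. Our use of the entropy power inequality is standard for such relays. The additional point is that hyperplane cells are convex, which lets us control the information they lose to within $o(\sqrt d)$.

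\smallskip
\textbf{One-bit estimation and the perceptron.} It is well known that linear reconstruction from oversampled quantized measurements has squared error of order $1/N$, while consistent reconstruction can approach order $1/N^2$~\cite{goyal,jacques}. This contrast underlies our two exponents. Opper and Haussler~\cite{opper} predicted the Bayes learning curve $0.442\,d/N$ for the perceptron, and Watkin~\cite{watkin} identified the centroid as the estimator that attains it. The underlying formula was proved for fixed $N/d$ by Barbier et al.~\cite{barbier}. We need $N/d$ of order $d^{1/4}$, which that theorem does not cover. We give a direct proof, based on an exact identity that makes Amari's $d/N$ law for the information gain~\cite{amari} uniform in the dimension.

\subsection{Outline of contributions}

Theorem~\ref{thm:main} shows that order $(\log K)^{5/4}$ hyperplanes are necessary and sufficient to match the Bayes classifier in all dimensions. In particular, $O(\log K)$ hyperplanes do not suffice, however they are trained.

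The exponent arises as follows. The information that the observation carries about its center fluctuates on the scale $\sqrt d$. We prove that $N$ random hyperplanes lose an amount of order $d^3/N^2$, with an explicit constant (Theorem~\ref{thm:ml}), and that all arrangements lose at least this order (Theorem~\ref{thm:any}). The loss is negligible precisely when $N\gg d^{5/4}$. A decoder that adds up one score per agent loses order $d^2/N$ instead (Theorem~\ref{thm:add}). Thus for $d^{5/4}\ll N\ll d^{3/2}$, ML matches the Bayes classifier while the error of pseudo-ML tends to one.

Section~\ref{s:results} states the results. Section~\ref{s:any} treats arbitrary hyperplanes, Section~\ref{s:ml} random hyperplanes with optimal decoding, and Section~\ref{s:add} additive decoders.

\section{Matching the centralized classifier}\label{s:results}

\subsection{Model description}

We use the model of~\cite{source}, scaled to have unit noise variance. The signal to noise ratio $\rho>0$ is fixed throughout. The true class $a$ is uniform, and
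\[
x_1,\dots,x_K\overset{\rm iid}{\sim}\cN(0,\rho^2I_d),\qquad y=x_a+z,\qquad z\sim\cN(0,I_d).
\]
Random hyperplanes have independent uniform unit normals $u_1,\dots,u_N$, and agent $i$ reports $B_i=\sign\ip{u_i}{y}$. A decoder knows the centers, the hyperplanes and $B=(B_1,\dots,B_N)$. Unless stated otherwise, error probabilities are averaged over all the randomness. We write $P_e^{\rm Bayes}$ for the error of the optimal classifier that sees $y$, and $P_e^{\rm ML}$ for that of the optimal decoder. Two other kinds of decoder appear.

\medskip\noindent\textbf{Centroid decoder.} Compute the Gaussian centroid $m$ of the cone $\{x:B_i\ip{u_i}{x}>0\text{ for all }i\}$, and return the center making the smallest angle with $m$.

\medskip\noindent\textbf{Additive decoders.} Fix a nondecreasing, nonconstant function $\psi$ with $|\psi(t)|=O(1+t^2)$. Return the center maximizing
\[
S(x)=\sum_{i=1}^N\psi(B_i\ip{u_i}{x}).
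\]
Hamming decoding is the case $\psi(t)=\mathbf 1\{t>0\}$. The pseudo-ML decoder of~\cite{source} is the case $\psi=\log\Phi$, where $\Phi$ is the standard normal distribution function.

\begin{ques}
How many hyperplanes, random or optimally trained, give an error of at most $P_e^{\rm Bayes}+\varepsilon$?
\end{ques}
\begin{ques}
Can a simple decoder succeed with that number of hyperplanes?
\end{ques}

\subsection{Theoretical results}

Logarithms are natural, $h$ is the binary entropy function, and $G,G'$ are independent standard normal variables. Set
\[
r=\frac{\rho}{\sqrt{1+\rho^2}},\qquad C=\frac12\log(1+\rho^2),\qquad
\kappa=\frac{\sqrt{2\pi}}{\int_{\R}h(\Phi(t))\,dt}\approx1.388 .
\]
Let $N_\varepsilon(K)$ be the least $N$ such that $P_e^{\rm ML}\le P_e^{\rm Bayes}+\varepsilon$ for every $d\ge1$. Define $N^*_\varepsilon(K)\le N_\varepsilon(K)$ in the same way, but with arbitrary affine hyperplanes chosen after seeing the centers.

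\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$ and let $A_\varepsilon=\frac\rho2\big[r\,\Phi^{-1}(\frac{1+\varepsilon}2)\big]^{-1/2}$. As $K\to\infty$,
\[
N_\varepsilon(K)=(\kappa+o(1))A_\varepsilon\Big(\frac{\log K}{C}\Big)^{5/4},\qquad
N^*_\varepsilon(K)\ge(e^{-1}-o(1))A_\varepsilon\Big(\frac{\log K}{C}\Big)^{5/4}.
\]
\end{theorem}

The hardest dimensions are those of the \emph{critical regime},
\begin{equation}\label{eq:crit}
d\to\infty,\qquad \log K=dC+\zeta r\sqrt d+o(\sqrt d),\qquad \zeta\in\R\text{ fixed}.
\end{equation}
Here $P_e^{\rm Bayes}\to\Phi(\zeta)$, as we recall in Section~\ref{s:prelim}.

\begin{theorem}\label{thm:ml}
Assume \eqref{eq:crit} and $N/d^{5/4}\to\lambda\in(0,\infty)$. With random hyperplanes, the error probabilities of the ML decoder and of the centroid decoder both converge to
\[
\Phi\Big(\zeta+\frac{\rho^2\kappa^2}{2r\lambda^2}\Big).
\]
\end{theorem}

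\noindent\emph{Remarks.} Since $P_e^{\rm ML}$ is monotone in $N$, it tends to $1$ if $N\ll d^{5/4}$ and to $\Phi(\zeta)$ if $N\gg d^{5/4}$. Direct ML decoding evaluates $K$ correlated orthant probabilities. The centroid decoder needs one nearest-neighbor search and one centroid, which does not involve the classes and can be approximated by log-concave sampling~\cite{lovasz}.

\begin{theorem}\label{thm:any}
Assume \eqref{eq:crit} and $N/d^{5/4}\to\lambda\in(0,\infty)$. With probability tending to one over the centers, every arrangement of $N$ affine hyperplanes, with every decoder, has error probability at least
\[
\Phi\Big(\zeta+\frac{\rho^2e^{-2}}{2r\lambda^2}\Big)-o(1).
\]
\end{theorem}

\noindent\emph{Remark.} Training therefore saves at most a factor $e\kappa<3.78$ in the number of agents.

\begin{theorem}\label{thm:add}
Assume \eqref{eq:crit} and $N/d^{3/2}\to\lambda\in[0,\infty)$. With random hyperplanes, the error of every additive decoder satisfies
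\[
\liminf P_e^{\psi}\ge\Phi\Big(\zeta+\frac{c_\psi}{r\lambda}\Big),\qquad
c_\psi=\frac{\pi\rho^2}{4}\,\frac{\E\Var\big(\psi(\rho r|G|+rG')\mid G\big)}{\big(\E[G\psi(rG)]\big)^2}>0,
\]
where the bound equals $1$ if $\lambda=0$. For Hamming and pseudo-ML decoding, $P_e^\psi$ converges to this bound.
\end{theorem}

\noindent\emph{Remark.} For Hamming decoding, $c_\psi=\frac\pi4\rho^2\arccos(r^2)$.

\subsection{Preliminaries}\label{s:prelim}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and write $\hat x=x/|x|$. The letter $c$ denotes positive constants that do not depend on $d,N,K$. Put $Y=y/\sqrt{1+\rho^2}$ and $X=x_a/r$. Then
\[
X=\rho Y+W,\qquad Y,W\sim\gamma\ \text{ independent}.
\]
For an observation $O$, let $i(X;O)=\log\frac{p(X\mid O)}{p(X)}$ be the information density. In particular,
\[
i(X;Y)=dC-\frac{|W|^2}2+\frac{|X|^2}{2(1+\rho^2)}
\]
is a sum of $d$ i.i.d.\ terms with mean $C$ and variance $r^2$.

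Let $\theta=\angle(X,Y)$ and $J(\varphi)=-d\log\sin\varphi$. The sample correlation $\cos\theta$ is asymptotically normal with mean $r$ and variance $(1-r^2)^2/d$. The central limit theorem and the delta method give
\begin{equation}\label{eq:clt}
\frac{i(X;Y)-dC}{r\sqrt d}\Rightarrow\cN(0,1),\qquad
\frac{J(\theta)-dC}{r\sqrt d}\Rightarrow\cN(0,1).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $O$ be either $y$ or the bit vector of a fixed arrangement.

(a) For every $t>0$, every decoder is correct with probability at most $\Pr(i(X;O)>\log K-t)+e^{-t}$.

(b) Let $m=m(O)\neq0$ and $\varphi=\angle(X,m)$. Given $X,O$ with $\varphi\le\pi/2$, the center closest to $m$ in angle is wrong with probability at most $K\sin^{d-1}\varphi$.
\end{lemma}

\begin{proof}
Part (a) is the bound of Verd\'u and Han~\cite{verduhan}. Where $i(x_k;o)\le\log K-t$ we have $p(o\mid x_k)/K\le e^{-t}p(o)$, and we sum this over the disjoint decision regions. Part (b) is a union bound, since a cap of angular radius $\varphi$ has normalized measure at most $\sin^{d-1}\varphi$.
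\end{proof}

Taking $O=m=y$ and $t=\log d$ shows that $P_e^{\rm Bayes}\to\Phi(\zeta)$ under \eqref{eq:crit}. For any $m$ determined by $Y$ and the hyperplanes, let $\Theta=\angle(Y,m)$. Given $Y$ and the hyperplanes, the component of $X$ orthogonal to $Y$ has a uniform direction. Hence
\begin{equation}\label{eq:angles}
\cos\varphi=\cos\theta\cos\Theta+O_P(d^{-1/2})\sin\Theta .
\end{equation}

\section{Arbitrary hyperplanes}\label{s:any}

\subsection{The information lost in a convex cell}

Fix an arrangement, and let $\mu$ be the law of $Y$ given $B$. It is $\gamma$ conditioned on a convex cell. Since $B$ is a function of $Y$,
\begin{equation}\label{eq:chain}
i(X;B)=i(X;Y)-\iota,\qquad \iota=\log\frac{p(X\mid Y)}{p(X\mid B)} .
\end{equation}
Given the cell, $\iota$ is the information density of the channel $X=\rho Y+W$ with input $Y\sim\mu$.

Call a probability measure $\mu$ \emph{strongly log-concave} if $d\mu/d\gamma$ is log-concave. Write $m(\mu)$ for its mean and $T(\mu)$ for the trace of its covariance. We use two standard facts~\cite{brascamp,bgl}: for $Y\sim\mu$, smooth $f$, unit vectors $w$ and $t\ge0$,
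\begin{equation}\label{eq:poincare}
\Var f(Y)\le\E|\nabla f(Y)|^2,\qquad \Pr(\ip{Y-m}{w}\ge t)\le e^{-t^2/2}.
\end{equation}
In particular, $\Cov(Y)\preceq I_d$ and $\Var|Y-m|^2\le4T$.

\begin{lemma}\label{lem:loss}
Let $Y\sim\mu$ be strongly log-concave with differential entropy $\mathsf h$, and let $X=\rho Y+W$. Let $\iota$ be the information density, $I=\E\iota$, and $T'(\mu)=\E|Y-\E[Y\mid X]|^2$. Then
\[
\text{(a)}\ \ \frac{\rho^2}2T'\le I\le\frac{\rho^2}2T,\qquad
\text{(b)}\ \ \Var\iota\le cI,\qquad
\text{(c)}\ \ I\ge\frac d2\log\Big(1+\frac{\rho^2e^{2\mathsf h/d}}{2\pi e}\Big).
\]
\end{lemma}

\begin{proof}
By the I--MMSE formula~\cite{guo}, $I=\frac12\int_0^{\rho^2}\E|Y-\E[Y\mid\sqrt sY+W]|^2ds$. The integrand decreases from $T$ to $T'$, which gives (a). Part (c) is the entropy power inequality for $\rho Y+W$.

For (b), let $\bar Y=Y-m$ and $\Lambda(x)=\log\E\exp(\rho\ip x{\bar Y}-\rho^2|\bar Y|^2/2)$. Then
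\[
\iota=\rho\ip W{\bar Y}+j,\qquad j=\frac{\rho^2}2|\bar Y|^2-\Lambda(\rho\bar Y+W).
\]
The first term has variance $\rho^2T$. For the second,
\[
\nabla_Yj=\rho^2(\bar Y-\E[\bar Y\mid X]),\qquad \nabla_Wj=-\rho\,\E[\bar Y\mid X].
\]
The law of $(Y,W)$ is strongly log-concave, so \eqref{eq:poincare} gives $\Var j\le(\rho^4+\rho^2)T$. Thus $\Var\iota\le cT$.

It remains to compare $T$ with $T'$. The Jacobian of $\E[Y\mid X]$ in $X$ is $\rho\Sigma$, where $\Sigma=\Cov(Y\mid X)$. The law of $Y$ given $X$ is strongly log-concave, so $\Sigma\preceq I_d$. Applying \eqref{eq:poincare} to each coordinate of $\E[Y\mid X]$, as a function of $(Y,W)$, yields
\[
T-T'\le(1+\rho^2)\rho^2\,\E\tr\Sigma^2\le(1+\rho^2)\rho^2T'.
\]
Hence $T\le cT'$, and (b) follows from (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\emph{Fixed arrangements.} Consider any deterministic sequence of arrangements. There are at most $\sum_{j\le d}\binom Nj\le(eN/d)^d$ cells. So with probability at least $1-1/d$, the cell $R$ containing $Y$ satisfies $\gamma(R)\ge d^{-1}(eN/d)^{-d}$. The differential entropy of the posterior is
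\[
\mathsf h=\log\gamma(R)+\tfrac d2\log2\pi+\tfrac12\E[|Y|^2\mid B],
\]
and $\E[|Y|^2\mid B]=d+O_P(\sqrt d)$. Therefore $e^{2\mathsf h/d}/(2\pi e)\ge(1-o_P(1))(d/eN)^2$. Lemma~\ref{lem:loss}(c) gives
\[
I\ge(1-o_P(1))\frac{\rho^2d^3}{2e^2N^2}=(1-o_P(1))\frac{\rho^2\sqrt d}{2e^2\lambda^2}.
\]
By Lemma~\ref{lem:loss}(b) and Chebyshev's inequality, the same bound holds for $\iota$. Now \eqref{eq:chain}, \eqref{eq:clt} and Lemma~\ref{lem:basic}(a) with $t=\log d$ give the claimed error bound, on average over the centers. The sequence was arbitrary, so this bound is uniform over arrangements.

\smallskip
\emph{Trained arrangements.} Given the centers, the best success probability of an arrangement is
\[
K^{-1}\sum_b\max_k\Pr(B=b\mid x_k).
\]
Replacing one center changes it by at most $1/K$. By McDiarmid's inequality, it exceeds its mean by $1/d$ with probability at most $\exp(-2K/d^2)$.

With probability tending to one, all centers have norm at most $d$; assume this. Write a hyperplane as $\ip uy=t$ with $|u|=1$. Clipping $t$ to $[-2d,2d]$ changes its bit with probability at most $\Phi(-d)$. Moving each of $u$ and $t$ by at most $d^{-4}$ changes the bit with probability at most
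\[
\Pr(|z|>d)+\Pr\big(|\ip uy-t|\le(2d+1)d^{-4}\big)=O(d^{-3}).
\]
So the success probability of every arrangement is within $O(Nd^{-3})=o(1)$ of that of some member of a fixed family of size $\exp(O(Nd\log d))$. Since $K$ is exponential in $d$, a union bound over this family completes the proof.\qed

\section{Random hyperplanes with optimal decoding}\label{s:ml}

Only the directions of the normals matter in this section, so we take $u_1,u_2,\ldots\sim\gamma$. Let $\cF_n$ be generated by $(u_i,B_i)_{i\le n}$. Let $R_n$ be the cone cut out by the first $n$ hyperplanes that contains $Y$, and let $\mu_n=\gamma(\cdot\mid R_n)$ be the posterior. The main step is the following.

\begin{proposition}\label{prop:mse}
Let $d\to\infty$ and $d\ll N\ll d^{3/2}$, and put $T_*=\kappa^2d^3/N^2$. Then $T(\mu_N)/T_*\to1$ and $T'(\mu_N)/T_*\to1$ in probability.
\end{proposition}

We prove it by computing in two ways the entropy of one more bit,
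\[
H(\mu)=\E_u\,h\big(\mu\{x:\ip ux>0\}\big),\qquad u\sim\gamma .
\]
We first record a crude bound. Let $\tilde m_n=\sqrt{\pi/2}\;n^{-1}\sum_{i\le n}B_iu_i$. Given $Y$, its component along $\hat Y$ is $1+O(n^{-1/2})$ in every $L^k$. Its orthogonal component is $\cN(0,\frac\pi{2n}I_{d-1})$. Consequently,
\begin{equation}\label{eq:crude}
\E|\hat Y-\tilde m_n|^8\le c(d/n)^4,\qquad
\E T(\mu_n)\le\E|Y-\sqrt d\,\tilde m_n|^2\le c(1+d^2/n).
\end{equation}

\subsection{The entropy of a random cut}

The first computation uses the fact that most projections of a high-dimensional distribution are nearly Gaussian, by the two-sample argument of~\cite{diaconis}.

\begin{lemma}\label{lem:cut}
Let $\mu$ be strongly log-concave with mean $m\neq0$, and put $\eta=\sqrt{1+T(\mu)}/|m|$. Then $H(\mu)\le c\eta$. Along any sequence with $T(\mu)\to\infty$ and $\eta\to0$, we have $H(\mu)=(1+o(1))\eta/\kappa$.
\end{lemma}

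\begin{proof}
For $Y\sim\mu$, let $A=\ip Y{\hat m}/|m|$. Let $V$ be the component of $Y$ orthogonal to $m$, divided by $\sqrt{1+T}$. Write $u=\eta t\,\hat m+v$ with $v\perp m$. With $\phi$ the standard normal density,
\[
\frac{H(\mu)}\eta=\int\phi(\eta t)\,\E_vh(p_{t,v})\,dt,\qquad p_{t,v}=\Pr\nolimits_Y(tA+\ip vV>0).
\]
By \eqref{eq:poincare}, $\Pr(A<1/2)\le e^{-|m|^2/8}$ and $\E|V|^4\le c$. Markov's inequality then gives
\[
\E_v\min(p_{t,v},1-p_{t,v})\le e^{-|m|^2/8}+ct^{-4}.
\]
Since $h(p)\le c\sqrt{\min(p,1-p)}$, the range $|t|>L$ contributes at most $c/L+c|m|e^{-|m|^2/16}$ to the integral. Taking $L=1$ proves the first claim.

Now let $T\to\infty$ and $\eta\to0$, so that $|m|\to\infty$. Let $V'$ be an independent copy of $V$. By \eqref{eq:poincare},
\[
\Var A\le|m|^{-2},\quad \E|V|^2\to1,\quad \Var|V|^2\le4/T,\quad \E\ip V{V'}^2\le1/T .
\]
So $A\to1$ in probability, and $(\ip vV,\ip v{V'})$ converges in law to a pair of independent standard normals. For fixed $t$ this gives $\E_vp_{t,v}\to\Phi(t)$ and $\E_vp_{t,v}^2\to\Phi(t)^2$. Hence $p_{t,v}\to\Phi(t)$ in probability. The integral over $|t|\le L$ therefore tends to $\phi(0)\int_{-L}^Lh(\Phi(t))\,dt$. Let $L\to\infty$.
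\end{proof}

\subsection{A scaling identity}

Let $L_n=-\log\gamma(R_n)$ and $\Delta_n=L_{n+1}-L_n\ge0$. Given $\cF_n$ and $u_{n+1}$, the quantity $e^{-\Delta_n}$ is the probability of the observed value of $B_{n+1}$. Hence
\begin{equation}\label{eq:delta}
\E[\Delta_n\mid\cF_n]=H(\mu_n),\qquad\Pr(\Delta_n>t)\le2e^{-t}.
\end{equation}
The second computation stretches space in the direction of $Y$.

\begin{lemma}\label{lem:scale}
Let $g=\ip{u_{n+1}}{\hat Y}$, and let $Y'$ be a fresh sample from $\mu_{n+1}$. For all $n$ and $d$,
\begin{equation}\label{eq:identity}
(n+1)\,\E[(1-g^2)\Delta_n]=\E\ip{Y'}{\hat Y}^2-1 .
\end{equation}
If $d\to\infty$ and $n/d\to\infty$, then $\E\Delta_n=(1+o(1))d/n$.
\end{lemma}

\begin{proof}
By rotation invariance we may fix $\hat Y=w$. Let $D_s=I_d+(s-1)ww^\top$, and let
\[
\ell_s(t)=s^{-1}\exp\big(t^2(1-s^{-2})/2\big)
\]
be the density of $\cN(0,s^2)$ with respect to $\cN(0,1)$. Replacing every $u_i$ by $D_su_i$ replaces $R_{n+1}$ by $D_s^{-1}R_{n+1}$. The Gaussian measure of this cone is $\gamma(R_{n+1})\int\ell_s(\ip xw)\,d\mu_{n+1}$. The same replacement can also be made by reweighting the law of the normals. Therefore
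\[
\E\Big[L_{n+1}\prod_{i\le n+1}\ell_s(\ip{u_i}w)\Big]=\E L_{n+1}-\E\log\int\ell_s(\ip xw)\,d\mu_{n+1}(x).
\]
Take left derivatives at $s=1$, where $\partial_s\ell_s(t)=t^2-1$. On the left this is justified because $L_{n+1}\in L^2$ and the product is differentiable in $L^2$. On the right, the logarithm is $-\log s$ plus a convex function of $1-s^{-2}$, so monotone convergence applies. By symmetry among the normals,
\[
(n+1)\E[(g^2-1)L_{n+1}]=1-\E\ip{Y'}w^2 .
\]
Since $L_n$ is independent of $g$, we have $\E[(g^2-1)L_n]=0$. This proves \eqref{eq:identity}.

Now let $n/d\to\infty$. By \eqref{eq:crude}, $\E|Y-Y'|^2=2\E T(\mu_{n+1})=o(d)$. So the right side of \eqref{eq:identity} is $(1+o(1))d$. It remains to remove the term $\E[g^2\Delta_n]$.

Fix $\delta\in(0,1)$. Let $Y''$ be a fresh sample from $\mu_n$. Given $Y$ and the normals, $q=1-e^{-\Delta_n}$ is the probability that hyperplane $n+1$ separates $Y$ from $Y''$. When it does, $|g|\le|\ip{u_{n+1}}{\hat Y-\hat Y''}|$. The normal $u_{n+1}$ is independent of $(Y,Y'')$, and \eqref{eq:crude} holds for $Y''$ as well as for $Y$. Thus
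\[
\E[q;|g|>\delta]\le c\delta^{-8}\,\E|\hat Y-\hat Y''|^8\le c\delta^{-8}(d/n)^4 .
\]
We have $\Delta_n^2\le q\Delta_n(1+\Delta_n)$. The Cauchy--Schwarz inequality and \eqref{eq:delta} give
\[
0\le\E[g^2\Delta_n]\le\delta^2\E\Delta_n+c\delta^{-4}(d/n)^2 .
\]
Substitute this in \eqref{eq:identity}, take limits, and then let $\delta\to0$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
The law of $L_n$ given $\hat Y$ does not depend on $\hat Y$. The Efron--Stein inequality, applied by deleting one normal at a time, gives $\Var L_n\le n\E\Delta_{n-1}^2\le cn$. Fix $\delta>0$ and let $N'=\lceil(1+\delta)N\rceil$. Since $N=o(d^2)$, Lemma~\ref{lem:scale} implies
\begin{equation}\label{eq:incr}
(L_{N'}-L_N)/d\to\log(1+\delta)\quad\text{in }L^1 .
\end{equation}

The same holds if $X$ is revealed. Let $L_n^X$ be minus the logarithm of the conditional probability of the first $n$ observed bits, given $X$ and the normals. By \eqref{eq:chain}, $L_n^X=L_n-i(X;Y)+\iota_n$, where $\iota_n$ refers to the cell $R_n$. Lemma~\ref{lem:loss}(a),(b) and \eqref{eq:crude} give $\E|\iota_n|=o(d)$ for $n=N,N'$. So \eqref{eq:incr} holds for $L^X$ too.

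Let $\mu^X$ be the law of $Y$ given $\cF_N$ and $X$. It is strongly log-concave. Subadditivity of entropy gives
\begin{align*}
\E[L_{N'}-L_N\mid\cF_N]&\le(N'-N)H(\mu_N),\\
\E[L^X_{N'}-L^X_N\mid\cF_N,X]&\le(N'-N)H(\mu^X).
\end{align*}
As $\delta$ is arbitrary, both $\mu=\mu_N$ and $\mu=\mu^X$ satisfy
\begin{equation}\label{eq:Hlow}
H(\mu)\ge(1-o_P(1))\,d/N .
\end{equation}
Moreover, $H(\mu_N)$ is nonnegative and has mean $\E\Delta_N=(1+o(1))d/N$. Together with \eqref{eq:Hlow}, this forces $H(\mu_N)=(1+o_P(1))d/N$.

For both posteriors, \eqref{eq:crude} gives $\E|Y-m(\mu)|^2=\E T(\mu)=o(d)$. So $T(\mu)=o_P(d)$ and $|m(\mu)|=(1+o_P(1))\sqrt d$. The first claim of Lemma~\ref{lem:cut} and \eqref{eq:Hlow} show that $1+T(\mu)\ge cd^3/N^2\to\infty$ with high probability. The second claim then gives
\[
T(\mu)=(1+o_P(1))\,\kappa^2d\,H(\mu)^2 .
\]
Hence $T(\mu_N)=(1+o_P(1))T_*$ and $T(\mu^X)\ge(1-o_P(1))T_*$. Since $T(\mu^X)\ge0$, the latter bound passes to $T'(\mu_N)=\E[T(\mu^X)\mid\cF_N]$. Finally, $T'(\mu_N)\le T(\mu_N)$.
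\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Proposition~\ref{prop:mse} and Lemma~\ref{lem:loss}(a),(b) give
\[
i(X;B)=i(X;Y)-(1+o_P(1))\rho^2T_*/2 .
\]
Here $T_*=(1+o(1))\kappa^2\sqrt d/\lambda^2$. The lower bound on $P_e^{\rm ML}$ follows from \eqref{eq:clt} and Lemma~\ref{lem:basic}(a), applied given the normals.

For the centroid $m=m(\mu_N)$, Proposition~\ref{prop:mse} and \eqref{eq:poincare} give $|Y-m|^2=(1+o_P(1))T_*$. So $\Theta^2\le(1+o_P(1))T_*/d$. By \eqref{eq:angles},
\[
\cos\varphi\ge\cos\theta-(1+o_P(1))\,rT_*/(2d).
\]
The derivative of $-\frac d2\log(1-t^2)$ at $t=r$ is $dr/(1-r^2)$, and $r^2/(1-r^2)=\rho^2$. Hence
\begin{equation}\label{eq:achieve}
J(\varphi)\ge J(\theta)-(1+o_P(1))\rho^2T_*/2 .
\end{equation}
Lemma~\ref{lem:basic}(b) and \eqref{eq:clt} give the matching upper bound for the centroid decoder, and hence for ML.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
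Let $D=(\log K)/C$, $N=\lceil\lambda D^{5/4}\rceil$ and $b=\rho^2\kappa^2/(2r\lambda^2)$. Take any sequence $d=d(K)$. Pass to a subsequence along which $(\log K-dC)/(r\sqrt d)\to\zeta\in[-\infty,\infty]$ and $d/D$ converges in $[0,\infty]$. There are four cases.
\begin{enumerate}
\item If $\zeta$ is finite, then $d/D\to1$. By Theorem~\ref{thm:ml}, the excess error tends to $\Phi(\zeta+b)-\Phi(\zeta)$.
\item If $\zeta=+\infty$, then $P_e^{\rm Bayes}\to1$, by Lemma~\ref{lem:basic}(a) with $t=(\log K-dC)/2$ and Chebyshev's inequality.
\item If $\zeta=-\infty$ and $d/D\to1$, then \eqref{eq:achieve} and Lemma~\ref{lem:basic}(b) give $P_e^{\rm ML}\to0$.
\item If $\lim d/D>1$, use $m=\tilde m_N$ in Lemma~\ref{lem:basic}(b). Here $\cos^2\Theta=(1+o_P(1))\,2N/(2N+\pi d)$, and \eqref{eq:angles} gives $\cos\varphi=(r+o_P(1))\cos\Theta$. If $d/D$ is bounded, then $J(\varphi)=(1+o_P(1))dC$. Otherwise $J(\varphi)\ge c\min(d,N)\gg\log K$ with high probability. In both cases $P_e^{\rm ML}\to0$.
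\end{enumerate}
Every finite $\zeta$ is attained by some sequence $d(K)$. Therefore
\[
\sup_d\,(P_e^{\rm ML}-P_e^{\rm Bayes})\to\max_\zeta\,[\Phi(\zeta+b)-\Phi(\zeta)]=2\Phi(b/2)-1 .
\]
The limit is strictly decreasing in $\lambda$ and equals $\varepsilon$ at $\lambda=\kappa A_\varepsilon$. Monotonicity in $N$ gives the first claim. For the second, apply Theorem~\ref{thm:any} with $\zeta=-\rho^2e^{-2}/(4r\lambda^2)$. The excess error is then eventually larger than $\varepsilon$ whenever $\lambda<A_\varepsilon/e$.
\end{proof}

\section{Random hyperplanes with additive decoding}\label{s:add}

We now prove Theorem~\ref{thm:add}. A competitor slightly farther from $y$ in angle than the true center can still obtain a higher score by chance. The proof weighs this chance against the larger number of such competitors.

\subsection{The mean score}

The normals are again unit vectors. Condition on $(x_a,y)$, and let $s=|x_a|/\sqrt d$ and $\theta_0=\arctan(1/\rho)$. By tightness we may assume that $s-\rho$ and $\theta-\theta_0$ are $O(d^{-1/2})$. The vectors $v_i=B_iu_i$ are i.i.d.\ uniform on the hemisphere around $\hat Y$. Write a candidate center as
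\[
x=s'\sqrt d\,(\hat Y\cos\theta'+w\sin\theta'),\qquad w\perp\hat Y,\quad|w|=1 .
\]
For a competitor, $s',\theta',w$ are independent, $w$ is uniform, and $\theta'$ has density proportional to $\sin^{d-2}\theta'$.

Two coordinates of $\sqrt d\,u_i$ have joint density $\frac{d-2}{2\pi d}(1-|t|^2/d)_+^{(d-4)/2}$. This differs from the Gaussian density by $O(d^{-1}e^{-|t|^2/8})$. Hence, for bounded $s'$, the variables $\psi(\ip{v_i}x)$ are uniformly subexponential, with mean $f(s',\theta')+O(1/d)$, where
\[
f(s,\theta)=\E\psi\big(s(|G|\cos\theta+G'\sin\theta)\big)=2\,\E[\psi(sG)\Phi(G\cot\theta)].
\]
The function $f$ is smooth for $s>0$ and $0<\theta<\pi$, and
\[
-\partial_\theta f=\sqrt{2/\pi}\;\E[G\psi(sG\sin\theta)]>0 .
\]
Put
\[
\nu=-\partial_\theta f(\rho,\theta_0),\qquad\omega^2=\E\Var\big(\psi(\rho r|G|+rG')\mid G\big)>0,
\]
so that $c_\psi=\rho^2\omega^2/(2\nu^2)$. The true class has score
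\begin{equation}\label{eq:true}
S(x_a)=Nf(s,\theta)+O(N/d)+O_P(\sqrt N).
\end{equation}
Finally, let $G_i=\sqrt d\ip{v_i}{\hat Y}$. If $(s',\theta')\to(\rho,\theta_0)$, the density of $(G_i,\ip{v_i}x)$ converges to that of $(|G|,\rho r|G|+rG')$ and has a Gaussian majorant. This justifies the convergence of variances used below.

\subsection{Lower bound}

If $N\le d$, even ML has error tending to one, by Theorem~\ref{thm:ml} and monotonicity. So assume $d\le N=O(d^{3/2})$, and set $M=d^{1/4}\sqrt N$. Then $M=o(N)$, and the error terms in \eqref{eq:true} are $o_P(M)$.

The next lemma combines a second moment with concentration, as is usual for spin glasses at high temperature~\cite{talagrand}.

\begin{lemma}\label{lem:ld}
Let $(s',\theta')\to(\rho,\theta_0)$ and fix $t>0$. The fraction of directions $w$ with $S(x)\ge Nf(s',\theta')+tM$ is at least
\[
\exp\Big(-\frac{t^2}{2\omega^2}\sqrt d-o_P(\sqrt d)\Big).
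\]
\end{lemma}

\begin{proof}
Let $\xi_i(w)=\psi(\ip{v_i}x)-\E[\psi(\ip{v_i}x)\mid G_i]$. The subtracted terms do not depend on $w$, and their sum is $Nf(s',\theta')+o_P(M)$. Fix $b\in\R$, let $\beta=b\sqrt d/M$, and define
\[
Z=\E_w\exp\Big(\beta\sum_i\xi_i(w)\Big).
\]
Note that $\beta\to0$, $N\beta^2=b^2\sqrt d$ and $N\beta^4=O(1)$. Since $\E\xi_i^2\to\omega^2$,
\[
\log\E Z=(b^2\omega^2/2+o(1))\sqrt d .
\]

Given $G_i$, the variable $e^{\beta\xi_i(w)}$ is a function of the inner product of $w$ with a uniform point of $S^{d-2}$. Expand it in zonal harmonics. Its conditional correlation with $e^{\beta\xi_i(w')}$ is then an average of the normalized Gegenbauer polynomials $P_k(\tau)$, $k\ge1$, at $\tau=\ip w{w'}$. Laplace's formula~\cite{atkinson} states that $P_k(\tau)=\E(\tau+\mathrm i\sqrt{1-\tau^2}\,U)^k$, where $U$ is one coordinate of a uniform point of $S^{d-3}$. The base has modulus at most one, so
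\[
|P_k(\tau)|\le|\tau|+\E|U|\le|\tau|+2/\sqrt d .
\]
Also, $\E[e^{\beta\xi_i}\mid G_i]=1+O(\beta^2)$ in $L^2$, because $\E[\xi_i\mid G_i]=0$. Hence
\[
\Cov\big(e^{\beta\xi_i(w)},e^{\beta\xi_i(w')}\big)\le c\beta^2(|\tau|+d^{-1/2})+c\beta^4 .
\]
We have $\E e^{\beta\xi_i}\ge1$, and $\sqrt d\,\tau$ is uniformly subgaussian for independent uniform $w,w'$. Therefore
\[
\frac{\E Z^2}{(\E Z)^2}\le\E_{w,w'}\exp(c\sqrt d\,|\tau|+c)=O(1).
\]

Deleting the $i$th term changes $\log Z$ by $\log[e^{\beta\xi_i}]$, where $[\,\cdot\,]$ is an average over $w$ whose weights are independent of $v_i$. This change lies between $\beta[\xi_i]$ and $[e^{\beta\xi_i}]-1$, so its second moment is $O(\beta^2)$. By the Efron--Stein inequality, $\Var\log Z=O(\sqrt d)$. The Paley--Zygmund and Markov inequalities now give $\log Z=\log\E Z+O_P(d^{1/4})$.

Thus $d^{-1/2}\log Z\to b^2\omega^2/2$ in probability, for each $b$. Every subsequence has a further subsequence along which this holds almost surely for all rational $b$, and hence for all $b$ by convexity. Along it, the G\"artner--Ellis theorem~\cite{dembo} applies to $\sum_i\xi_i(w)/M$ under the uniform law of $w$. It gives a large deviation principle with speed $\sqrt d$ and rate $t^2/(2\omega^2)$, whose lower bound is the claim.
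\end{proof}

Fix $\delta,\varepsilon>0$. Consider competitors in the window
\[
|s'-s|\le1/d,\qquad|\theta'-\theta-\delta M/N|\le1/d .
\]
Since $\cot\theta\to\rho$, this window has probability at least
\[
\exp\big(-J(\theta)+(\rho\delta-o(1))\,dM/N\big).
\]
Throughout the window, $Nf(s',\theta')=Nf(s,\theta)-(\nu\delta+o(1))M$.

Apply Lemma~\ref{lem:ld} with $t=\nu\delta+\varepsilon$. The lemma holds along every sequence $(s',\theta')$, so it holds uniformly in the window. By Markov's inequality, with probability tending to one over the hyperplanes, its conclusion holds on at least half of the window's mass. By \eqref{eq:true}, the candidates it counts strictly beat the true class.

Let $p$ be the probability that one competitor strictly beats the true class, given the hyperplanes and $(x_a,y)$. Since $dM/N=\sqrt d\,(d^{3/2}/N)^{1/2}$, we have shown for $\lambda>0$ that
\[
\frac{\log p+J(\theta)}{\sqrt d}\ge\frac{\rho\delta}{\sqrt\lambda}-\frac{(\nu\delta+\varepsilon)^2}{2\omega^2}-o_P(1).
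\]
For $\lambda=0$, the left side tends to infinity in probability. For $\lambda>0$, take $\delta=\rho\omega^2/(\nu^2\sqrt\lambda)$ and let $\varepsilon\to0$; the right side becomes $c_\psi/\lambda$. The conditional error is at least $1-(1-p)^{K-1}$. The lower bound of Theorem~\ref{thm:add} now follows from \eqref{eq:clt}.

\subsection{Hamming and pseudo-ML decoding}

It remains to prove the upper bound for $\lambda>0$. Let $f^*(\theta)=\sup_{s\ge0}f(s,\theta)$.

For Hamming decoding, $f^*(\theta)=1-\theta/\pi$. Norms do not affect the score, so we may rescale all centers to have $s'=\rho$.

For pseudo-ML decoding, $-f(s,\theta)$ is the mean cross-entropy of the prediction $\Phi(sG)$ for a bit with success probability $\Phi(G\cot\theta)$. So for $\theta\le\pi/2$ the unique maximizer is $s=\cot\theta$, and $f^*(\theta)=-\E h(\Phi(G\cot\theta))$.

In both cases, $f^*$ is nonincreasing, smooth near $\theta_0$, and has derivative $-\nu$ there. For the true class, $f(s,\theta)=f^*(\theta)-O(1/d)$.

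Let $g_0(t)=\E\psi(\rho rt+rG')$. Subtract $\sum_i(g_0(G_i)-\E g_0(G_i))$ from every score, which does not change the decoder. Call the result $\widetilde S$. Its summands have the same means as before, and their variance tends to $\omega^2$ when $(s',\theta')\to(\rho,\theta_0)$. With probability tending to one, the true class satisfies
\begin{equation}\label{eq:thr}
\widetilde S(x)\ge Nf^*(\theta)-d^{9/10}.
\end{equation}
We bound the probability that a competitor satisfies \eqref{eq:thr}, now averaging over the hyperplanes as well.

The event that $s'$ exceeds a large constant has probability $o(1/K)$. The event $\theta'\le\theta$ has probability at most $ce^{-J(\theta)}$. In the remaining range, put $\Gamma=f^*(\theta)-f(s',\theta')\ge0$.

If $\Gamma\ge d^{-1/5}$, a Chernoff bound shows that \eqref{eq:thr} has probability at most $\exp(-cNd^{-2/5})=o(1/K)$.

If $\Gamma<d^{-1/5}$, then $\theta'\to\theta_0$. For pseudo-ML, uniqueness of the maximizer also gives $s'\to\rho$. Write $\theta'=\theta+\delta/\sqrt d$, so that $\Gamma\ge(\nu-o(1))\delta/\sqrt d$. The centered summands have log moment generating function $(\omega^2/2+o(1))\beta^2$ as $\beta\to0$. The Chernoff bound for \eqref{eq:thr} is therefore
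\[
\exp\Big(-(1-o(1))\frac{\lambda\nu^2(\delta-o(1))_+^2}{2\omega^2}\sqrt d\Big).
\]
By concavity of $\log\sin$, the density of $\theta'$ is at most
\[
\exp\big(-J(\theta)+(\rho+o(1))\delta\sqrt d+O(\log d)\big).
\]
Multiply these two bounds and maximize over $\delta\ge0$. Altogether, a competitor satisfies \eqref{eq:thr} with probability at most
\[
\exp\big(-J(\theta)+(c_\psi/\lambda+o(1))\sqrt d\big)+o(1/K).
\]
A union bound over the competitors and \eqref{eq:clt} give $\limsup P_e^\psi\le\Phi(\zeta+c_\psi/(r\lambda))$. This completes the proof of Theorem~\ref{thm:add}.\qed

\section{Concluding remarks}

In the Gaussian model, untrained hyperplanes can match the Bayes classifier in every dimension. The price is order $(\log K)^{5/4}$ agents. Training changes this number by at most a constant factor, whereas the choice of decoder changes its exponent. Weighting the agents by their reliability, as pseudo-ML does, affects only the constant $c_\psi$. The centroid decoder reaches the optimal exponent by using the constraint that all the reported halfspaces contain the same point.

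Our results are asymptotic and assume a fixed signal to noise ratio. The ratio between the two requirements grows only like $d^{1/4}$, so they do not conflict with the small gaps seen in the simulations of~\cite{source}. Two questions remain open. The best constant for designed arrangements is only located between $1/e$ and $\kappa$. Also, Theorem~\ref{thm:add} concerns random hyperplanes, and it does not decide whether additive decoding can reach the exponent $5/4$ with a designed arrangement.

\end{document}
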